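\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tp}{^\top}
\newcommand{\loss}[1]{\|#1\|_{2,\infty}}
\newcommand{\hr}{H\"usler--Reiss}

\title{High-Dimensional Extremes in the Domain of Attraction:\\
Optimal Rates and the Price of Scalability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

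\begin{abstract}
\hr{} models are fitted to data that follow them only in the limit. We determine what this costs in high dimensions. For a well-conditioned precision matrix with $s$ nonzero entries per column and $n$ observations whose exceedances converge in total variation with second-order parameter~$\xi$, the minimax error per column is $(s/n)^{\xi/(2\xi+1)}$ up to logarithmic factors. A convex, robustified score-matching estimator attains the slower rate $\sqrt s\,n^{-\xi/(2\xi+1)}$. For $\xi\ge1/2$, we show that scalable methods cannot do better. The lower bound is unconditional for statistical query algorithms, and it holds for all polynomial-time algorithms under planted clique hypotheses. Consistency thus needs about $s$ observations in principle, but about $s^{1+\min\{1,1/(2\xi)\}}$ observations in polynomial time. This gap is absent for data from the limit model.
\end{abstract}

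\section{Introduction}

\hr{} models \cite{HR} are the main parametric tool for extremes of many variables. Their precision matrix~$\Theta$ encodes extremal conditional independence \cite{EH,HES}, so it is natural to assume that $\Theta$ is sparse. Lederer and Oesting \cite{LO} showed that score matching turns the estimation of~$\Theta$ into a convex problem that scales to thousands of parameters. Their high-dimensional guarantee, however, concerns data from the limit model itself, and it is conditional on assumptions about the sample. Real data are at best in the domain of attraction. For that case, they provide simulations and a low-dimensional statement.

The strongest available guarantees in the domain of attraction rest on entrywise concentration of the empirical variogram \cite{ELV,WZ}. They give graph recovery under incoherence conditions. They leave two basic questions open: how well can a sparse \hr{} model be estimated from data in its domain of attraction, and can a scalable algorithm attain that accuracy?

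This paper answers both questions. Suppose that each column of~$\Theta$ has at most $s$ nonzero entries, and that the exceedances over a threshold with exceedance probability~$q$ are within $O(q^\xi)$ of their limit in total variation. We measure the largest Euclidean error of a column. Up to factors $n^{o(1)}$, the picture is as follows.
\begin{center}
\begin{tabular}{llll}
\hline
data & estimators & error & consistency threshold\\
\hline
limit model & polynomial time & $\sqrt{s/n}$ & $n\approx s$\\
domain of attraction & all & $(s/n)^{\xi/(2\xi+1)}$ & $n\approx s$\\
domain of attraction, $\xi\ge1/2$ & polynomial time & $\sqrt s\,n^{-\xi/(2\xi+1)}$ & $n\approx s^{1+1/(2\xi)}$\\
domain of attraction, $\xi<1/2$ & polynomial time & not determined & $n\approx s^2$\\
\hline
\end{tabular}
\end{center}
The first line is the familiar Gaussian rate. The other three lines are our results, each with an upper and a lower bound. The computational lower bounds are unconditional in the statistical query model. For general polynomial-time algorithms, they follow from a conjecture of Brennan and Bresler \cite{BB} when $\xi\ge1$, and from a variant of it when $\xi<1$. The original conjecture already gives a polynomial gap for every~$\xi$.

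The mechanism is the following. The error of the tail approximation acts like a fraction of outliers among the exceedances. An estimator with unlimited computing time can keep the resulting bias free of~$s$, and it can therefore afford a low threshold. We construct distributions in which the outliers cancel the signal in the first moments, simultaneously at all levels that contain enough data. What remains of the signal is as hard to find as a planted clique. The classical trade-off between bias and variance in the choice of the threshold thus acquires a third component, computation.

\paragraph*{Outline}
Section~\ref{sec:method} describes the model and two estimators. Section~\ref{sec:theory} gives the minimax rate and the guarantees for score matching. Section~\ref{sec:comp} establishes the computational limits, and Section~\ref{sec:disc} concludes. Auxiliary results are in Appendix~\ref{app:tech} and the proofs in Appendix~\ref{app:proofs}.

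\paragraph*{Further related literature}
In fixed dimension, optimal rates under second-order conditions go back to \cite{HW,DH}; see also \cite{ZBMNW}. Couplings between exceedances and their limits are developed in \cite{BDV}, and clipped moments for \hr{} variograms in \cite{HS}. Score matching is due to \cite{Hy}. It was brought to extremes in \cite{FD}, and its column-wise Gaussian form appears in \cite{LL}.

Our upper bounds adapt tools from robust statistics. Dimension-free contamination bias is the theme of \cite{CGR}, and covariances are estimated through characteristic functions in \cite{BTT}. Our semidefinite weights follow \cite{BDLS}, and their combination with Huber's loss follows \cite{SF,LN}; see also \cite{LLC}. Minimax rates under sample-dependent contamination are studied in \cite{CLC}, without sparsity or computational lower bounds.

For a \emph{single} contamination level, computational gaps in robust sparse estimation are known \cite{DKS,BB}. We borrow from these papers the cancellation of first moments and the idea of rotating Gaussianized planted bits, and from \cite{MW} the Gaussianization itself. Their results do not imply ours: a statistician working with extremes chooses the contamination level by choosing the threshold and can combine all levels. The main new ingredients are a construction and a reduction that hide one signal at all levels at once. The transition at $\xi=1/2$ comes from the competition between these levels.

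\paragraph*{Notation}
The dimension is $d$, the number of observations before thresholding is $n$, and $\ell:=\log(dn)$. We write $e_j$ for the unit vectors, $\one$ for the vector of ones, and $\Pi:=I-\one\one\tp/d$. For a matrix~$\Omega$, we denote by $\Omega^+$ the pseudoinverse, by $\|\Omega\|$ the operator norm, and by $\|\Omega\|_1$ the sum of the absolute entries, and we set $\loss{\Omega}:=\max_j\|\Omega e_j\|_2$. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the parameters $M$ and~$\xi$ introduced below.

\section{Method}\label{sec:method}

\subsection{The \hr{} Model}

We work on the logarithmic scale: $Y=\log X$ for a positive random vector $X\in\R^d$. For $M\ge1$, let $\cW$ be the set of symmetric matrices $\Theta\in\R^{d\times d}$ that have at most $s$ nonzero entries per column and satisfy
\[
\Theta\one=0,\qquad \Pi/M\preceq\Theta\preceq M\Pi .
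\]
Given $\Theta\in\cW$ and $\mu\in\R^d$ with $\mu\tp\one=-1$, the \hr{} exponent measure is
\begin{equation}\label{eq:hr}
\Lambda(dy)~\propto~\exp\bigl(\mu\tp y-y\tp\Theta y/2\bigr)\,dy .
\end{equation}
As in \cite{HD,LO}, the vector $\mu$ is not tied to $\Theta$; it absorbs the marginal scales. Let $Q_j$ be the restriction of $\Lambda$ to $\{y_j>0\}$, normalized to a probability measure. Writing $y=y_j\one+(y-y_j\one)$ in \eqref{eq:hr} shows that, under $Q_j$, the coordinate $y_j$ is standard exponential and $\Pi y$ is an independent Gaussian vector with covariance matrix $\Sigma:=\Theta^+$.

\subsection{The Domain of Attraction}

\begin{definition}[Domain of attraction]\label{def:doa}
For $\xi>0$ and $K\ge1$, the class $\cP$ consists of the laws of vectors $Y$ with continuous margins such that, for some $\Theta\in\cW$ and $\mu$,
\begin{equation}\label{eq:doa}
d_{\mathrm{TV}}\bigl(\operatorname{Law}(Y-t\one\mid Y_j>t),\,Q_j\bigr)~\le~K\,\PP\{Y_j>t\}^{\xi}
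\end{equation}
for all $j$ and all $t\in\R$ with $\PP\{Y_j>t\}>0$.
\end{definition}
\noindent
This is a quantitative form of multivariate regular variation with a \hr{} limit. We observe $n$ independent copies of $Y$ and estimate $\Theta$.

\begin{remark}[Max-stable data]
The max-stable \hr{} law with unit Fr\'echet margins and $\Theta\in\cW$ satisfies \eqref{eq:doa} with $\xi=1$ and $K=\exp(C\sqrt{\log d})=d^{o(1)}$. Indeed, in its Poisson representation, the point that attains the maximum in coordinate~$j$ is $X_je^V$, where $V$ is independent of $X_j$ and Gaussian with means and variances bounded by $2M$. Given this point, another point exceeds it in some coordinate with probability at most $\E[e^{\max V}]\,e^{-\min V}/X_j$. Both $\E e^{\max V}$ and $\E e^{-\min V}$ are at most $\exp(C\sqrt{\log d})$. Finally, the law of $X_j/u$ given $X_j>u$ is within $C/u$ of the Pareto law.
\end{remark}

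Our upper bounds also cover \emph{rank data}. This means that the margins of $X$ all equal $F$, the unit Pareto or the unit Fr\'echet distribution, but that each coordinate is observed only after an unknown strictly increasing transformation. We then replace $X_{ij}$ by $F^{-1}(R_{ij}/(n+1))$, where $R_{ij}$ is its rank within coordinate~$j$.

\subsection{Estimators}

Fix $k<n/2$. Let $Y_{(1)},\dots,Y_{(2k)}$ be the $2k$ observations with the largest first coordinates, listed in the order in which they occur in the sample. With a sufficiently large constant $C_0$, set
\[
h:=C_0\sqrt\ell,\qquad
\varepsilon:=C_0\Bigl(K(k/n)^\xi+\frac{\ell}{k}\Bigr),\qquad
z_i:=\operatorname{clip}_h\Bigl(\Pi\,\frac{Y_{(2i-1)}-Y_{(2i)}}{\sqrt2}\Bigr),\quad i\le k,
\]
where $\operatorname{clip}_h$ projects each coordinate onto $[-h,h]$. The projection $\Pi$ removes the level of the exceedances, and the differences remove $\mu$.

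The first estimator matches the characteristic function in all sparse directions.
\begin{definition}[Minimum-distance estimator]\label{def:md}
Let $\cU$ be the set of vectors $u$ with $\|u\|_2\le1$ and at most $2s$ nonzero entries. Set
\[
\widehat\Theta^{\mathrm{md}}~\in~\operatorname*{arg\,min}_{\Theta'\in\cW}~\sup_{u\in\cU}\,
\Bigl|\frac1k\sum_{i=1}^k\cos(u\tp z_i)-\exp\bigl(-u\tp(\Theta')^+u/2\bigr)\Bigr| .
\]
\end{definition}
\noindent
This is a combinatorial problem. The second estimator is convex. The score-matching loss of a centered Gaussian vector $z$ on $\one^\perp$ is $\|\Theta z\|_2^2/2-\operatorname{trace}\Theta$, which is a sum over the columns of~$\Theta$. We replace the squares by Huber's function, $\rho(x):=x^2/2-(|x|-h)_+^2/2$.

\begin{definition}[Robust score-matching estimator]\label{def:sm}
Given weights $w\in[0,1]^k$ and a tuning parameter $r>0$, the $j$th column of $\widehat\Theta^{\mathrm{sm}}$ is a minimizer of
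\[
\frac1k\sum_{i=1}^kw_i\,\rho(\theta\tp z_i)-\theta_j+r\|\theta\|_1
\qquad\text{over }\theta\in\one^\perp .
\]
The \emph{plain weights} are $w=\one$. The \emph{adaptive weights} minimize
\[
\max_{\Omega\in\cA}~\frac1k\sum_{i=1}^kw_i\,z_i\tp\Omega z_i,\qquad
\cA:=\{\Omega\succeq0:\operatorname{trace}\Omega\le1,\ \|\Omega\|_1\le16s\},
\]
over all $w\in[0,1]^k$ with $\sum_i(1-w_i)\le\varepsilon k$.
\end{definition}
\noindent
Both versions run in polynomial time. If a valid \hr{} model is needed, one can project $\widehat\Theta^{\mathrm{sm}}$ in $\loss{\cdot}$ onto the convex set of symmetric matrices between $\Pi/M$ and $M\Pi$. This at most doubles the error.

\section{Statistical Theory}\label{sec:theory}

\paragraph*{Theory without computational constraints}
The lower bounds require that the class is not too small: $M\ge M_0$, $s\ge s_0$, and $K\ge K_0$, where $M_0,s_0$ are numerical constants and $K_0$ depends only on $\xi$.

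\begin{theorem}[Minimax rate]\label{thm:minimax}
(i) Let $s\ell\le cn$ and $k=\lceil(s\ell)^{1/(2\xi+1)}n^{2\xi/(2\xi+1)}\rceil$. For every law in $\cP$, with probability at least $1-C/n$,
\[
\loss{\widehat\Theta^{\mathrm{md}}-\Theta}~\le~CK\Bigl(\frac{s\ell}{n}\Bigr)^{\xi/(2\xi+1)} .
\]
For rank data, the bound holds with an additional factor $\sqrt\ell$.

(ii) Let $M\ge M_0$, $K\ge K_0$, and $s_0\le s\le\sqrt d$. For every estimator $\widehat\Theta$, there is a law in $\cP$ under which, with probability at least $1/2$,
\[
\loss{\widehat\Theta-\Theta}~\ge~c\min\Bigl\{1,\Bigl(\frac{s\log d}{n}\Bigr)^{\xi/(2\xi+1)}\Bigr\}.
\]
\end{theorem}
\noindent
For fixed $K$ and $\log n=O(\log d)$, the bounds agree up to constants. The number of exceedances used is larger than the classical choice $n^{2\xi/(2\xi+1)}$ by the factor $(s\ell)^{1/(2\xi+1)}$. More complex models thus call for lower thresholds.

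\paragraph*{Theory for score matching}
The next result needs no incoherence condition and no assumption on the realized sample.

\begin{theorem}[Score matching in the domain of attraction]\label{thm:sm}
Let $C_1$ be a sufficiently large constant, and consider either of the following choices:
\begin{itemize}
\item[(a)] plain weights, $k=\lceil n^{2\xi/(2\xi+1)}\rceil$, and $\tau:=C_1K\ell^{3/2}\sqrt s\;n^{-\xi/(2\xi+1)}$;
\item[(b)] adaptive weights, $s^2\ell^2\le k<n/2$, and $\tau:=C_1\bigl(\ell^{3/2}\sqrt{s/k}+\sqrt{K\ell}\,(k/n)^{\xi/2}\bigr)$.
\end{itemize}
Set $r=\tau/\sqrt s$, and suppose that $7M\tau\le1$. For every law in $\cP$, with probability at least $1-C/n$,
\[
\loss{\widehat\Theta^{\mathrm{sm}}-\Theta}~\le~7M\tau .
\]
The same holds for rank data.
\end{theorem}
\noindent
Choice (a) does not require knowledge of $s$. Its rate exceeds the minimax rate by the factor $s^{1/(4\xi+2)}$, up to logarithms. The next section shows that this factor is not an artifact of the estimator or the proof.

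\section{Computational Limits}\label{sec:comp}

We use two standard frameworks. A \emph{statistical query algorithm} with sample size $n$ \cite{FGRVX} adaptively chooses functions $\phi:\R^d\to[0,1]$. For each of them, an oracle returns some number within $\max\{1/n,\sqrt{q(1-q)/n}\}$ of $q=\E\phi(Y)$. This is the accuracy of an empirical frequency, including that of a rare event. The computations between the queries are unrestricted.

The second framework is a reduction. Consider a matrix with entries $\pm1$ and $p$ columns whose rows are divided into known parts of sizes $m_1,\dots,m_\kappa$. Under the null hypothesis, the entries are independent and uniform. Under the alternative, a set $S$ of $\sigma$ columns and one row from each part are drawn uniformly and independently, and the entries at the intersections of these rows and columns are set to~$+1$.

\begin{assumption}[Partite planted clique]\label{ass:pc}
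Suppose that $p\to\infty$, that $p$ and the number of rows are polynomially related, and that $\sigma^2/p+\sum_{j}1/m_j\le p^{-\gamma}$ for a fixed $\gamma>0$. Then no randomized polynomial-time test has both error probabilities tending to zero.
\end{assumption}
\noindent
For \emph{equal} parts, $\sum_j1/m_j$ is $\kappa^2$ divided by the number of rows, and the assumption is implied by the $k$-part bipartite planted clique conjecture of \cite[Conjecture~2.3]{BB}. The version with unequal parts is not among the instances stated there. It keeps the same requirement that two independent draws of the planted set are unlikely to overlap. As is customary, real arithmetic and sampling from explicit univariate distributions have unit cost.

\begin{theorem}[Price of scalability]\label{thm:hard}
Fix $\xi>0$, $M\ge M_0$, $K\ge K_0$, $a\in(0,1)$, $b>2a$, and $\eta>0$. Let $s=\lfloor n^a\rfloor$ and $d=\lfloor n^b\rfloor$. For $\zeta\ge1$, consider the guarantee
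\begin{equation}\label{eq:goal}
\sup_{P\in\cP}P\Bigl\{\loss{\widehat\Theta-\Theta}>\tfrac15\min\bigl\{1,\sqrt s\;n^{-\zeta/(2\zeta+2)-\eta}\bigr\}\Bigr\}\longrightarrow0
\qquad(n\to\infty).
\end{equation}
\begin{itemize}
\item[(i)] For $\zeta=\max\{2\xi,1\}$, no statistical query algorithm with sample size $n$ and polynomially many queries achieves \eqref{eq:goal} for all oracles.
\item[(ii)] For $\zeta=\max\{2\xi,1\}$, no polynomial-time estimator achieves \eqref{eq:goal} if Assumption~\ref{ass:pc} holds.
\item[(iii)] For $\zeta=\max\{2\xi,\xi+1\}$, no polynomial-time estimator achieves \eqref{eq:goal} if Assumption~\ref{ass:pc} holds for equal parts.
\end{itemize}
\end{theorem}
\noindent
For $\zeta=2\xi$, the exponent $\zeta/(2\zeta+2)$ equals $\xi/(2\xi+1)$, the exponent in Theorem~\ref{thm:sm}(a). Combining the three theorems, with $k=\lceil s^2\ell^2\rceil$ in Theorem~\ref{thm:sm}(b), gives the following.

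\begin{corollary}[Phase diagram]
In the setting of Theorem~\ref{thm:hard}, uniformly consistent estimation is possible for every $a<1$. Let
\[
a^*:=\max\Bigl\{\frac12,\frac{2\xi}{2\xi+1}\Bigr\}.
\]
Robust score matching is uniformly consistent if $a<a^*$. Under Assumption~\ref{ass:pc}, no polynomial-time estimator is uniformly consistent if $a>a^*$. Under the same assumption, for $\xi\ge1/2$ and $a<a^*$, the rate $\sqrt s\,n^{-\xi/(2\xi+1)}$ of score matching with plain weights cannot be improved by any power of $n$ in polynomial time. For $\xi\ge1$, equal parts suffice.
\end{corollary}
\noindent
In the canonical case $\xi=1$, the minimax rate is $(s/n)^{1/3}$ and the best scalable rate is $s^{1/2}n^{-1/3}$. The obstacle also concerns the graph: the proof shows that scalable methods cannot tell whether a given node has one neighbor or about $s/2$ neighbors.

The transition at $\xi=1/2$ has a simple explanation. Canceling a signal of size $\alpha$ at level $t$, where the fraction of outliers is $e^{-\xi t}$, leaves an excess variance of order $\alpha^2e^{\xi t}$. About $ne^{-t}$ observations lie at that level. The evidence in the second moments is therefore of order $n\alpha^4\int e^{(2\xi-1)t}\,dt$. The highest levels dominate this integral if $\xi>1/2$, and the lowest ones dominate if $\xi<1/2$.

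\section{Discussion}\label{sec:disc}

Guarantees for the limit model do not transfer to its domain of attraction by a bias correction alone: a problem that is computationally easy in the limit acquires a statistical-computational gap. At the same time, the results support the convex approach of \cite{LO}. After robustification, score matching is rate optimal among scalable methods for $\xi\ge1/2$, and it reaches their consistency threshold for every~$\xi$.

The results have limits. The lower bounds are worst-case statements over $\cP$; they do not say that max-stable data are hard, and the margins of the hard distributions are only asymptotically Pareto. The tuning uses $M$, $K$, and $\xi$. The eigenvalue bounds exclude variograms that grow with the dimension. Finally, for $\xi<1/2$ we determine the consistency threshold of scalable methods but not their exact rate.

\appendix
\section{Further Technical Results}\label{app:tech}

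\subsection{Coupling and Concentration}

\begin{lemma}[Coupling]\label{lem:couple}
Let $\ell\le k<n/2$. On an enlarged probability space, there are independent $g_1,\dots,g_k\sim N(0,\Sigma)$ such that the following holds with probability at least $1-C/n$. We have $\max_i\|g_i\|_\infty\le h$, and there is a set $\cB$ with $|\cB|\le\varepsilon k$ such that $z_i=g_i+v_i$ for $i\notin\cB$. Here $v_i=0$ if $Y$ is observed directly. For rank data, setting $v_i:=0$ on $\cB$, we have $\sum_iv_{ij}^2\le C\ell^2$ for every~$j$.
\end{lemma}
\noindent
In particular, by the triangle inequality,
\begin{equation}\label{eq:rank}
\Bigl(\frac1k\sum_i(u\tp v_i)^2\Bigr)^{1/2}\le C\|u\|_1\,\ell/\sqrt k\qquad\text{for all }u\in\R^d .
\end{equation}

\begin{lemma}[Concentration]\label{lem:conc}
Let $g,g_1,\dots,g_k\sim N(0,\Sigma)$ be independent, and let $k\ge s\ell$.

(i) Let $\psi(g,\cdot)$ be $L$-Lipschitz with $\psi(g,0)=0$. With probability at least $1-e^{-\ell}$,
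\[
\sup_{\|u\|_1\le R}\Bigl|\frac1k\sum_i\psi(g_i,u\tp g_i)-\E\psi(g,u\tp g)\Bigr|\le CLR\sqrt{\ell/k}.
\]

(ii) With probability at least $1-C/n$, all entries of $k^{-1}\sum_ig_ig_i\tp-\Sigma$ are at most $C\sqrt{\ell/k}$ in absolute value, and $k^{-1}\sum_i(u\tp g_i)^2\le C$ whenever $\|u\|_2\le1$ and $\|u\|_1\le4\sqrt s$.
\end{lemma}

\subsection{Hard Distributions}\label{sec:family}

Fix a graph on $\lceil d/2\rceil$ \emph{base} vertices with bounded degrees whose Laplacian $L_0$ has a spectral gap bounded away from zero. Such expanders exist for every order and can be constructed in polynomial time. Let $p:=\lfloor d/2\rfloor-1$. Label $p+1$ of the base vertices by $0,\dots,p$, and attach a leaf $l'$ to each labeled vertex~$l$. This gives $d$ vertices.

Let $\sigma:=\lfloor s/4\rfloor$, let $S\subset\{1,\dots,p\}$ be empty or of size $\sigma$, let $0<\alpha\le1/(2\sqrt\sigma)$, and let $t_*\ge0$. With $x_l:=y_{l'}-y_l$, define the symmetric matrix $\Theta^S$ by
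\[
y\tp\Theta^Sy~=~y_{\mathrm{base}}\tp L_0\,y_{\mathrm{base}}+x_0^2+\sum_{l=1}^p\bigl(x_l-\alpha1_{\{l\in S\}}x_0\bigr)^2 .
\]
For $l\ge1$, its entry $(l',0')$ is $-\alpha1_{\{l\in S\}}$. Hence
\begin{equation}\label{eq:sep}
\loss{\Theta^S-\Theta^{S'}}\ge\alpha\,|S\triangle S'|^{1/2}.
\end{equation}

Let $T\sim\mathrm{Exp}(1)$, $W\sim N(0,L_0^+)$, and $U,G_1,\dots,G_p\sim N(0,1)$ be independent. Let $A$ be a further variable whose conditional law given all of these depends only on $(T,U)$. Define
\begin{equation}\label{eq:Y}
Z_l:=A1_{\{l\in S\}}+G_l,\quad
V_{\mathrm{base}}:=W,\quad V_{0'}:=W_0+U,\quad V_{l'}:=W_l+Z_l,\quad
Y:=T\one+V,
\end{equation}
and call the law of $Y$ $P_S$. On $\{T>t_*\}$, we set $A=\alpha U$. On $\{T\le t_*\}$, we use one of two rules.
\begin{itemize}
\item[(I)] \emph{Erasure}, allowed if $\alpha\sqrt\sigma\le e^{-\xi t_*}$. Set $A=0$.
\item[(II)] \emph{Cancellation}, allowed if $\alpha\le e^{-\xi t_*}$. Set $A=\alpha U$ with probability $1/(1+e^{-\xi T}|U|)$, and $A=-\operatorname{sign}(U)\,\alpha e^{\xi T}$ otherwise.
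\end{itemize}
Under rule (II), a direct calculation gives
\begin{equation}\label{eq:moments}
\E[A\mid T,U]=0,\qquad \E[A^2\mid T,U]=\alpha^2|U|e^{\xi T}\qquad\text{on }\{T\le t_*\}.
\end{equation}

\begin{lemma}[Membership]\label{lem:member}
Let $M\ge M_0$, $K\ge K_0$, and $s\ge s_0$. Under either rule, $P_S$ belongs to $\cP$, and its precision matrix is $\Theta^S$.
\end{lemma}
\noindent
Rule (II) permits a signal that is $\sqrt\sigma$ times larger than under rule (I). This is the source of the gap.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:couple}}

\begin{proof}
Let $t$ be the $(2k+1)$th largest first coordinate, and let $q$ be the survival function of $Y_1$ evaluated at $t$. Then $q$ is the $(2k+1)$th smallest of $n$ uniform variables, so Chernoff's bound gives $q\le8k/n$ with probability at least $1-e^{-k}$.

Given $t$ and the selected indices, the selected observations are independent with law $\operatorname{Law}(Y\mid Y_1>t)$. By \eqref{eq:doa}, the vectors $Y_{(i)}-t\one$ can be coupled independently to vectors $Y_i'\sim Q_1$, with failure probability at most $Kq^\xi$ each. The vectors $g_i:=\Pi(Y'_{2i-1}-Y'_{2i})/\sqrt2$ are independent with law $N(0,\Sigma)$. Let $\cB$ be the set of pairs that contain a failure. Bernstein's inequality gives $|\cB|\le4kKq^\xi+2\ell$ with probability at least $1-e^{-\ell}$, and this is at most $\varepsilon k$ if $q\le8k/n$. Gaussian tail bounds give $\max_i\|g_i\|_\infty\le h$ with probability at least $1-1/n$. Clipping then has no effect outside $\cB$, which proves the claim for direct observations.

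For rank data, fix a coordinate $j$, and let $u_m$ be the $m$th smallest of the variables $F(X_{ij})$. We can write $u_m/(1-u_m)=\gamma_m/\gamma'_{n+1-m}$ with gamma variables of the indicated shapes. Chernoff's bound gives
\[
\PP\{|\log(\gamma_m/m)|>x\}\le2\exp(-m\min\{x,x^2\}/3).
\]
For both choices of $F$, the derivative of $\log F^{-1}(u)$ lies in $[0,1/(u(1-u))]$. Thus $\log F^{-1}(u)$ is a $1$-Lipschitz function of $\log(u/(1-u))$. With probability at least $1-C/n$, simultaneously for all coordinates and all $m$,
\[
\Bigl|\log F^{-1}(u_m)-\log F^{-1}\Bigl(\frac m{n+1}\Bigr)\Bigr|\le C\Bigl(\sqrt{\frac\ell{m'}}+\frac\ell{m'}\Bigr),\qquad m':=\min\{m,n+1-m\}.
\]
The squares of these bounds sum over $m$ to at most $C\ell^2$. Using ranks does not change which observations are selected. Pairing does not increase the Euclidean norms of the columns of the error matrix, and $\Pi$ at most doubles the largest of them. Clipping does not increase the errors outside $\cB$ because $\|g_i\|_\infty\le h$.
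\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}

\begin{proof}
(i) By symmetrization and the contraction principle \cite[Lemma~6.3 and Theorem~4.12]{LT}, the $L^\ell$-norm of the supremum is at most $4LR$ times the $L^\ell$-norm of $\|k^{-1}\sum_i\epsilon_ig_i\|_\infty$, where the $\epsilon_i$ are random signs. This average has law $N(0,\Sigma/k)$, so the latter norm is at most $Cd^{1/\ell}\sqrt{\ell/k}\le Ce\sqrt{\ell/k}$. Markov's inequality gives the claim.

(ii) The first claim follows from Bernstein's inequality and a union bound. For the second, Chevet's inequality \cite[Theorem~3.20]{LT} bounds the expected supremum of $(\sum_i(u\tp g_i)^2)^{1/2}$ over the given set by $\sqrt{Mk}+4\sqrt s\,\E\|g\|_\infty\le C\sqrt k$. The supremum is a $\sqrt M$-Lipschitz function of standard Gaussian variables, so it exceeds its mean by $C\sqrt\ell$ with probability at most $1/n$.
\end{proof}

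\subsection{Proof of Lemma~\ref{lem:member}}

\begin{proof}
The constants in this proof depend only on $\xi$.

\emph{Step 1: the limit.}
Each column of $\Theta^S$ has at most $2\sigma+O(1)\le s$ nonzero entries. The matrix $\Theta^\emptyset$ is the Laplacian of a connected graph with bounded degrees. Its pseudoinverse is the covariance matrix of $\Pi V$ for $S=\emptyset$, which has bounded operator norm. The linear map $(x_0,(x_l)_l)\mapsto(x_0,(x_l-\alpha1_{\{l\in S\}}x_0)_l)$ has singular values in $[1/2,3/2]$, so $\Theta^\emptyset/4\preceq\Theta^S\preceq9\Theta^\emptyset/4$. Hence $\Theta^S\in\cW$ for $M\ge M_0$.

Let $V^\circ$ be the vector $V$ with $A$ replaced by $\alpha U$, and let $\nu$ be its law. On the hyperplane where the base coordinates average to zero, $\nu$ has density proportional to $\exp(-v\tp\Theta^Sv/2)$. Therefore
\[
\Lambda:=\int_\R e^{-t}\,\PP\{t\one+V^\circ\in\cdot\,\}\,dt
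\]
has the form \eqref{eq:hr}, with $\Theta=\Theta^S$ and with $-\mu\tp y$ the average of the base coordinates.

\emph{Step 2: the error at one level.}
Let $\nu_t$ be the law of $V$ given $T=t$ for $t\ge0$, and let $\nu_t:=0$ for $t<0$. We claim that
\begin{equation}\label{eq:weighted}
\int\bigl(1+e^{(2+\xi)v_j}\bigr)\,|\nu_t-\nu|(dv)\le Ce^{-\xi t}\qquad\text{for all }t\in\R\text{ and all }j.
\end{equation}
Under both rules, $|A|\le1+|U|$. Thus $|V_j|$ and $|V_j^\circ|$ are bounded by a variable $\overline V_j$ that is the sum of $1$ and at most three absolute values of coordinates of $(W,U,G)$. In particular, $\overline V_j$ is independent of $T$ and has bounded exponential moments of every fixed order. This gives \eqref{eq:weighted} for $t<0$. For $t>t_*$, we have $\nu_t=\nu$.

Let $0\le t\le t_*$. Under rule (I),
\[
\chi^2(\nu\,\|\,\nu_t)\le\E e^{\alpha^2\sigma U^2}-1=(1-2\alpha^2\sigma)^{-1/2}-1\le2\alpha^2\sigma\le2e^{-2\xi t},
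\]
and \eqref{eq:weighted} follows from the Cauchy--Schwarz inequality. Under rule (II), the probability of $V\ne V^\circ$ given $T=t$ and $(W,U,G)$ is at most $e^{-\xi t}|U|$. The left-hand side of \eqref{eq:weighted} is then at most $2e^{-\xi t}\,\E[|U|(1+e^{(2+\xi)\overline V_j})]\le Ce^{-\xi t}$.

\emph{Step 3: integration over the levels.}
Let $u\ge0$ and $E:=\{y:y_j>u\}$. By \eqref{eq:weighted},
\[
|P_S-\Lambda|(E)\le\int_\R e^{-t}\,|\nu_t-\nu|\{v_j>u-t\}\,dt
\le C\int_\R e^{-(1+\xi)t}\min\{1,e^{-(2+\xi)(u-t)}\}\,dt\le Ce^{-(1+\xi)u}.
\]
Moreover, $\Lambda(E)=e^{-u}\,\E e^{V_j^\circ}\ge e^{-u}$. The normalized restrictions of $P_S$ and $\Lambda$ to $E$ are therefore within $Ce^{-\xi u}$ in total variation. After a shift by $-u\one$, the second of them is $Q_j$. Finally, $P_S(E)\ge\PP\{T>u+\overline V_j\}\ge ce^{-u}$. This proves \eqref{eq:doa} for $u\ge0$. For $u<0$, we have $P_S(E)\ge c$, so \eqref{eq:doa} holds once $K_0\ge c^{-\xi}$. The margins are continuous because each coordinate has an independent Gaussian summand from~$W$.
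\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
(i) We have $s\ell\le k<n/2$. Apply Lemma~\ref{lem:couple}, and apply Lemma~\ref{lem:conc}(i) with $\psi(g,x)=\cos x-1$ and $R=\sqrt{2s}$. With probability at least $1-C/n$,
\[
\sup_{u\in\cU}\Bigl|\frac1k\sum_i\cos(u\tp z_i)-e^{-u\tp\Sigma u/2}\Bigr|\le\delta:=2\varepsilon+C\sqrt{s\ell/k}\le CK(s\ell/n)^{\xi/(2\xi+1)}.
\]
For rank data, \eqref{eq:rank} adds $C\ell\sqrt{s/k}$ to $\delta$. Write $\widehat\Theta:=\widehat\Theta^{\mathrm{md}}$ and $\widehat\Sigma:=\widehat\Theta^+$. By minimality, $|e^{-u\tp\widehat\Sigma u/2}-e^{-u\tp\Sigma u/2}|\le2\delta$ on $\cU$. Both quadratic forms lie in $[0,M]$, so $|u\tp(\widehat\Sigma-\Sigma)u|\le C\delta$ on~$\cU$. Equivalently, all principal submatrices of $\widehat\Sigma-\Sigma$ of order at most $2s$ have operator norm at most $C\delta$.

Fix $j$, and set $\Delta:=(\widehat\Theta-\Theta)e_j\in\one^\perp$. Since $\widehat\Sigma\widehat\Theta=\Sigma\Theta=\Pi$, we have $\Sigma\Delta=(\Sigma-\widehat\Sigma)\widehat\Theta e_j$. The vectors $\Delta$ and $\widehat\Theta e_j$ are supported on a common set of size at most $2s$. Hence
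\[
\|\Delta\|_2^2/M\le\Delta\tp\Sigma\Delta=\Delta\tp(\Sigma-\widehat\Sigma)\widehat\Theta e_j\le C\delta M\|\Delta\|_2 ,
\]
which proves the claim.

(ii) For $\delta\in(0,1/2]$, use rule (I) with $\alpha=\delta/\sqrt\sigma$ and $e^{-\xi t_*}=\delta$. The vector $Y$ is an invertible linear function of $(T,W,U,Z)$. Therefore
\[
\mathrm{KL}(P_S^{\otimes n}\,\|\,P_\emptyset^{\otimes n})=n\sigma\,\E[A^2]/2=n\delta^{2+1/\xi}/2 .
\]
Since $s\le\sqrt d$, the Gilbert--Varshamov bound gives $\exp(cs\log d)$ sets $S$ of size $\sigma$ with pairwise symmetric differences of size at least $\sigma/2$. By \eqref{eq:sep}, the corresponding matrices are $\delta/\sqrt2$-separated. Choose $\delta=c'\min\{1,(s\log d/n)^{\xi/(2\xi+1)}\}$ with $c'$ small. The divergences are then at most a quarter of the logarithm of the number of sets. Fano's inequality and Lemma~\ref{lem:member} complete the proof.
\end{proof}

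\subsection{Proof of Theorem~\ref{thm:sm}}

\begin{proof}
In both cases, the assumptions imply $s\ell\le k<n/2$ if $C_1$ is large. We work on the events of Lemmas~\ref{lem:couple} and~\ref{lem:conc}. Lemma~\ref{lem:conc}(i) is used once per column, at a total cost of $de^{-\ell}=1/n$ in probability. The constants $C$ below do not depend on $C_1$.

Fix $j$, and let $\theta:=\Theta e_j$, so that $\|\theta\|_2\le M$ and $\|\theta\|_1\le M\sqrt s$. Set $\delta:=7M\tau\le1$ and
\[
\cD:=\{\Delta\in\one^\perp:\|\Delta\|_2\le\delta,\ \|\Delta\|_1\le4\sqrt s\,\delta\},\qquad
D(z):=\rho\bigl((\theta+\Delta)\tp z\bigr)-\rho(\theta\tp z).
\]
All bounds below are uniform over $\Delta\in\cD$. Note that $|D(z)|\le h|\Delta\tp z|$.

\emph{Step 1: curvature.}
For $g\sim N(0,\Sigma)$, the variance of $(\theta+\Delta)\tp g$ is at most $M(M+1)^2$. Hence $\E(|(\theta+\Delta)\tp g|-h)_+^2\le n^{-2}$ if $C_0$ is large. Using $\rho(x)\le x^2/2$ and $\Delta\tp\Sigma\theta=\Delta_j$, we get
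\begin{equation}\label{eq:curv}
\E D(g)-\Delta_j\ge\Delta\tp\Sigma\Delta/2-n^{-2}\ge\|\Delta\|_2^2/(2M)-\tau\delta/2 ,
\end{equation}
where the last step uses $\tau^2\ge1/n$.

\emph{Step 2: sampling and rank errors.}
Lemma~\ref{lem:conc}(i) gives $|k^{-1}\sum_iD(g_i)-\E D(g)|\le C\ell\sqrt{s/k}\,\delta$. Let $\tilde z_i:=g_i+v_i$ for all $i$. Since $\rho$ is $h$-Lipschitz and $\rho'$ is $1$-Lipschitz,
\[
|D(\tilde z_i)-D(g_i)|\le h|\Delta\tp v_i|+|\theta\tp v_i|\,|\Delta\tp g_i| .
\]
Average over $i$, and use the Cauchy--Schwarz inequality, \eqref{eq:rank}, and Lemma~\ref{lem:conc}(ii). This yields
\begin{equation}\label{eq:clean}
\Bigl|\frac1k\sum_iD(\tilde z_i)-\E D(g)\Bigr|\le C\ell^{3/2}\sqrt{s/k}\;\delta .
\end{equation}

\emph{Step 3: tail approximation error.}
With $\bar w_i:=1-w_i1_{\{i\notin\cB\}}$, we have
\[
\mathcal E:=\frac1k\sum_iw_iD(z_i)-\frac1k\sum_iD(\tilde z_i)
=\frac1k\sum_{i\in\cB}w_iD(z_i)-\frac1k\sum_i\bar w_iD(\tilde z_i).
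\]
In case (a), both sums run over $\cB$, where $z_i$ and $\tilde z_i=g_i$ have entries bounded by $h$. Thus $|\mathcal E|\le2\varepsilon h^2\|\Delta\|_1\le C\varepsilon\ell\sqrt s\,\delta$.

In case (b), Lemmas~\ref{lem:couple} and~\ref{lem:conc}(ii) and the bound $k\ge s^2\ell^2$ give, for all $\Omega\in\cA$,
\[
\frac1k\sum_i\tilde z_i\tp\Omega\tilde z_i\le\frac2k\sum_ig_i\tp\Omega g_i+\frac2k\sum_iv_i\tp\Omega v_i
\le2M+Cs\sqrt{\ell/k}+Cs\ell^2/k\le C .
\]
The weights $1_{\{i\notin\cB\}}$ are feasible in Definition~\ref{def:sm}. Consequently, the adaptive weights satisfy $k^{-1}\sum_iw_iz_i\tp\Omega z_i\le C$ on $\cA$. Take $\Omega=\Delta\Delta\tp/\delta^2\in\cA$ in both bounds. Since $|\cB|\le\varepsilon k$ and $\sum_i\bar w_i\le2\varepsilon k$, the Cauchy--Schwarz inequality gives $|\mathcal E|\le Ch\sqrt\varepsilon\,\delta$.

In either case, inserting the definition of $\varepsilon$ shows that $|\mathcal E|$ and the bound \eqref{eq:clean} sum to at most $\tau\delta/2$ if $C_1$ is large.

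\emph{Step 4: localization.}
Since $\theta$ has at most $s$ nonzero entries, $\|\theta+\Delta\|_1-\|\theta\|_1\ge\|\Delta\|_1-2\sqrt s\,\delta$. By \eqref{eq:curv} and Step~3, the objective at $\theta+\Delta$ minus the objective at $\theta$ is at least
\[
\frac{\|\Delta\|_2^2}{2M}-3\tau\delta+\frac{\tau}{\sqrt s}\|\Delta\|_1 .
\]
This is at least $\tau\delta/2$ if $\|\Delta\|_2=\delta$ or $\|\Delta\|_1=4\sqrt s\,\delta$, that is, on the boundary of $\cD$ in $\one^\perp$. By convexity, the increment is also at least $\tau\delta/2$ outside $\cD$. Hence minimizers exist and lie in $\theta+\cD$. The same is true of approximate minimizers with accuracy $1/n$, so the convex programs need only be solved to polynomial accuracy.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
In this proof, $n$ is large and constants may also depend on $a,b,\eta$. In all three parts, $\zeta\ge\max\{2\xi,1\}$. Use rule (II) with
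\[
e^{t_*}:=n^{1/(1+\zeta)},\qquad \alpha:=\min\bigl\{n^{-\eta}e^{-\zeta t_*/2},\ 1/(2\sqrt\sigma)\bigr\}.
\]
Then $\alpha e^{\xi t_*}\le n^{-\eta}$, so the rule is allowed, and
\begin{equation}\label{eq:Abound}
|A|\le\max\{n^{-\eta},\alpha|U|\}.
\end{equation}
The error level in \eqref{eq:goal} is smaller than $\alpha\sqrt\sigma/2$. By \eqref{eq:sep} and Lemma~\ref{lem:member}, an estimator that achieves \eqref{eq:goal} yields a test of $P_\emptyset$ against all $P_S$ with $|S|=\sigma$ whose errors tend to zero: reject if $\loss{\widehat\Theta-\Theta^\emptyset}>\alpha\sqrt\sigma/2$. We rule out such tests. Note that $\sigma^2/p\le Cn^{2a-b}$.

\medskip
\noindent\textbf{Part (i).}
\emph{Step 1: correlations.}
Let $L_S:=dP_S/dP_\emptyset$. Let $A'$ be a conditionally independent copy of $A$ given $(T,U)$. The formula for Gaussian shifts gives
\[
\E_\emptyset[(L_S-1)(L_{S'}-1)]=\chi(J):=\E e^{JAA'}-1,\qquad J:=|S\cap S'|.
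\]
By \eqref{eq:Abound} and $\sigma\alpha^2\le1/4$, we have $J|AA'|\le Jn^{-2\eta}+U^2/4$. Hence $\chi(J)\le\sqrt2\,e^J$ for all~$J$. For $J\le\log n$, the inequality $e^x\le1+x+x^2e^{|x|}$ and \eqref{eq:moments} give
\[
\chi(J)\le J\alpha^2e^{-t_*}+CJ^2\alpha^4\Bigl(1+\int_0^{t_*}e^{(2\xi-1)t}\,dt\Bigr)
\le Jn^{-1-2\eta}+CJ^2(1+t_*)\,n^{-1-4\eta}\le n^{-1-\eta}.
\]
Here we used that the integrand is at most $e^{(\zeta-1)t_*}$ and that $e^{(1+\zeta)t_*}=n$. For independent uniform sets $S,S'$ of size $\sigma$, we have $\PP\{J\ge j\}\le(\sigma^2/p)^j$. Therefore
\[
\E\bigl[\chi(J)1_{\{J>\log n\}}\bigr]\le\sqrt2\sum_{j>\log n}(e\sigma^2/p)^j\le n^{-c\log n}.
\]

\emph{Step 2: one query.}
Fix $\phi$, and let $q:=\E_\emptyset\phi$ and $q_S:=\E_S\phi$. If $q\in\{0,1\}$, then $q_S=q$ by absolute continuity. Otherwise, let $\mathcal S$ be the family of sets with $q_S-q>\frac12\sqrt{q(1-q)/n}$. Suppose that it has uniform probability $\pi>0$, and let $\bar L$ be the average of $L_S$ over $\mathcal S$. The variance of $\phi$ is at most $q(1-q)$, so the Cauchy--Schwarz inequality and Step~1 give
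\[
\frac{q(1-q)}{4n}\le\bigl(\E_\emptyset[(\phi-q)(\bar L-1)]\bigr)^2\le q(1-q)\bigl(n^{-1-\eta}+\pi^{-2}n^{-c\log n}\bigr).
\]
Thus $\pi\le n^{-c'\log n}$. The same holds for negative deviations. For all remaining $S$, the number $x:=|q_S-q|$ satisfies $4nx^2\le q(1-q)\le q_S(1-q_S)+x$. This implies $x\le\max\{1/n,\sqrt{q_S(1-q_S)/n}\}$, so $q$ is an admissible answer under $P_S$.

\emph{Step 3: all queries.}
Let the oracle answer $\E_\emptyset\phi$ whenever this is admissible, and answer exactly otherwise. Fix the internal randomness of the algorithm, and apply Step~2 to the polynomially many queries that it makes under $P_\emptyset$. For uniform $S$, its runs under $P_\emptyset$ and $P_S$ coincide with probability $1-o(1)$. The two errors of the test therefore cannot both tend to zero.

\medskip
\noindent\textbf{Parts (ii) and (iii).}
We map the planted clique problem in polynomial time to $n$ observations. Their law will be within $o(1)$ in total variation of $P_\emptyset^{\otimes n}$ under the null hypothesis, and of $P_S^{\otimes n}$ given the planted set $S$ under the alternative. We treat the null hypothesis as the case $S=\emptyset$.

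\emph{Step 1: the parts.}
Divide the range of $T$ into the \emph{levels} $[t,t+1)\cap[0,t_*]$ for $t=0,\dots,\lfloor t_*\rfloor$ and the \emph{top level} $(t_*,\infty)$. Define
\begin{align*}
N_t&:=\lceil n^\eta e^{\zeta t_*-\xi t}\rceil, & \kappa_t&:=\lceil2ne^{-t}/N_t\rceil, & m&:=\lceil n^\eta e^{(\zeta-\xi)t_*}\rceil,\\
N_{\mathrm{top}}&:=\lceil e^{\xi t_*}\rceil, & \kappa_{\mathrm{top}}&:=\lceil2ne^{-t_*}/N_{\mathrm{top}}\rceil .
\end{align*}
Note that $n^\eta\le m\le N_t$. Level $t$ receives $\kappa_t$ parts, which have size $N_t$ for claim (ii) and size $m$ for claim (iii). The top level receives $\kappa_{\mathrm{top}}$ parts of size $m$. For claim (iii), all parts are thus equal.

We check the condition in Assumption~\ref{ass:pc}, using $n=e^{(1+\zeta)t_*}$. For claim (ii), $\zeta-1=(2\xi-1)_+$, and
\[
\kappa_t/N_t\le n^{-\eta}+2n^{-2\eta}e^{(2\xi-1)t-(\zeta-1)t_*}\le3n^{-\eta}.
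\]
For claim (iii), $\zeta-\xi-1=(\xi-1)_+$, and
\[
\kappa_t/m\le n^{-\eta}+2n^{-2\eta}e^{(\xi-1)t-(\zeta-\xi-1)t_*}\le3n^{-\eta}.
\]
In both cases, $\kappa_{\mathrm{top}}/m\le3n^{-\eta}$. Hence $\sum_j1/m_j\le Cn^{-\eta}\log n$. The number of rows lies between $n^\eta$ and a power of $n$, so Assumption~\ref{ass:pc} applies.

\emph{Step 2: Gaussianization.}
Let $\beta:=1/\log n$. Let $\nu_+$ be the law $N(\beta,1)$ conditioned on $(-\infty,1/(4\beta)]$. Its density with respect to $N(0,1)$ is at most $2$, so $\nu_-:=2N(0,1)-\nu_+$ is a probability measure. Replace each entry $\pm1$ by an independent draw from $\nu_\pm$. Entries that are not planted become exactly standard normal. Planted entries are within $e^{-c\log^2n}$ of $N(\beta,1)$ in total variation. Up to a total variation error $o(1)$, part $j$ therefore becomes the $m_j\times p$ matrix
\[
\Xi_j=\beta\,e_{c_j}\one_S\tp+\text{independent standard normal entries},
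\]
where $\one_S$ is the indicator vector of $S$ and the planted rows $c_j$ are independent and uniform.

\emph{Step 3: candidate shifts.}
Draw independent pairs $(T_i,U_i)$, $i\le n$, as in Section~\ref{sec:family}. Since $ne^{-t_*}\ge\sqrt n$, the following holds with probability $1-o(1)$: all $|U_i|\le\log n$, level $t$ contains at most $2ne^{-t}$ of the $T_i$, and the top level contains at most $2ne^{-t_*}$. On this event, distribute the indices of each level among its parts, with at most $N_t$, respectively $N_{\mathrm{top}}$, indices per part.

Let $I_j$ be the set of indices given to part $j$. Draw a matrix $H_j\in\R^{I_j\times m_j}$ whose entries are conditionally independent, with the entries of row $i$ following the law of $A$ given $(T,U)=(T_i,U_i)$. We claim that $\|H_j\|\le\beta$ for all $j$ with probability $1-o(1)$.

At the top level, row $i$ is constant and equal to $\alpha U_i$, so
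\[
\|H_j\|^2\le mN_{\mathrm{top}}\,\alpha^2\log^2n\le4n^{-\eta}\log^2n\le\beta^2 .
\]
At level $t$, both dimensions of $H_j$ are at most $N_t$. By \eqref{eq:moments}, \eqref{eq:Abound}, and $\alpha\le n^{-1/4-\eta}$, its entries are centered, bounded by $n^{-\eta}$, and have variances at most $\alpha^2e^{\xi(t+1)}\log n$. The variances in each row and each column thus sum to at most $Cn^{-\eta}\log n$. The matrix Bernstein inequality \cite[Theorem~1.6]{Tr} gives
\[
\PP\{\|H_j\|>\beta\}\le2N_t\exp\Bigl(-\frac{\beta^2/2}{Cn^{-\eta}\log n+n^{-\eta}\beta/3}\Bigr).
\]
This is smaller than any power of $1/n$, and a union bound proves the claim. If any event in this step fails, the reduction returns arbitrary data.

\emph{Step 4: rotation.}
For each part, draw a fresh standard normal matrix $G_j'\in\R^{I_j\times p}$ and compute
\[
\beta^{-1}H_j\Xi_j+\bigl(I-\beta^{-2}H_jH_j\tp\bigr)^{1/2}G_j' .
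\]
Given $S$ and all $T_i$, $U_i$, $H_j$, and $c_j$, these matrices are independent, and the $j$th of them equals $(H_je_{c_j})\one_S\tp$ plus independent standard normal entries. Use its row $i$ as the vector $(Z_1,\dots,Z_p)$ of observation $i$. Draw a fresh vector $W$ for each observation, and form $Y_i$ by \eqref{eq:Y}.

The shift in observation $i\in I_j$ is $A_i=(H_j)_{ic_j}$. The rows $c_j$ are independent of everything drawn in Step~3. Without the restriction on the norms, the $A_i$ are therefore conditionally independent given $(T_i,U_i)_{i\le n}$, with exactly the laws prescribed in Section~\ref{sec:family}. The output can thus be coupled to a sample from $P_S^{\otimes n}$ so that the two agree outside the failure events of Steps~2 and~3. These have probability $o(1)$.

Composing this map with the test from the beginning of the proof gives a polynomial-time test for the planted clique problem whose errors tend to zero. This contradicts Assumption~\ref{ass:pc}, and for claim (iii) only equal parts were used.
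\end{proof}

\end{document}
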